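\documentclass{article}
\title{Maximum-of-Norm Load Balancing on Related Machines:\\ Approximation Schemes with Exact Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amssymb,amsthm,fullpage,xspace}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\topl}{\mathrm{Top}_\ell}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mnms}{\textsf{Max-Norm Makespan}\xspace}
\newcommand{\fmnms}{\textsf{Fair Max-Norm Makespan}\xspace}
\newcommand{\algp}{\textsf{ALG-Prune}\xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
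\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\begin{document}
\maketitle

\begin{abstract}
In maximum-of-norm makespan minimization, the load of a machine is a symmetric monotone norm of the sizes of its jobs, and the largest load is to be minimized. The fair version asks for a lottery over schedules in which the expected number of jobs on each machine stays within a given limit. On unrelated machines, general norms admit no constant-factor approximation under a standard complexity assumption. We ask whether general norms remain hard when the machines are related.

We show that on related machines both problems have deterministic polynomial-time approximation schemes, for all symmetric monotone norms given by value oracles. Each machine may have its own norm, and the fairness constraints are met exactly. For $n$ jobs, the running time is $n^{O(\eps^{-1}\log\eps^{-1})}$ times a polynomial in the input length. There is also a scheme when the limits on expected job counts are replaced by hard limits.

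In the value-oracle model, the exponent must depend on $\eps$. For small fixed $\eps$ and large $n$, a $(1+\eps)$-approximation needs $n^{\Omega(1/\sqrt\eps)}$ queries, even with randomization and on two identical machines. As a bound on queries, this exponent is optimal up to a factor $O(\log\eps^{-1})$.
\end{abstract}

\section{Introduction}

A schedule gives each machine a vector of job sizes, and classical load balancing measures this vector by its sum. The approximability of the largest sum depends on the machine model. On unrelated machines there is a 2-approximation, and factors below $3/2$ are NP-hard~\cite{LST}. On identical and related machines there are polynomial-time approximation schemes~\cite{HS87,HS88}. Deng~\cite{Deng} proposed replacing the sum by an arbitrary symmetric monotone norm. He also introduced a fair version for recurring workloads, which limits the expected number of jobs on each machine. For both problems on unrelated machines, he obtained a factor $4^{1/q}+\eps$ when the norm is the $L_q$ norm of the $\ell$ largest entries, and $O(\log n)$ when it is a maximum of ordered norms. For the problem without fairness, Deng, Li and Rabani~\cite{DLR} extended the $O(\log n)$ factor to arbitrary machine-dependent symmetric monotone norms. Ayyadevara, Bansal and Prabhu~\cite{ABP} then proved $\Omega(\log^\delta n)$-hardness for some $\delta>0$, unless $\mathsf{NP}\subseteq\mathsf{ZTIME}(n^{O(\log\log n)})$.

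The hard instances of~\cite{ABP} have two ingredients: a norm that reacts separately to many scales of job sizes, and set systems that restrict where each job may run. It is natural to ask how much hardness is left without the second. \emph{Do identical and related machines still admit approximation schemes when the load is an arbitrary symmetric monotone norm, and can such a scheme respect the fairness constraints exactly?} The classical schemes treat all small jobs as a divisible mass. A general norm can tell apart $\Theta(\log n)$ scales on one machine, so this step is not available. We know of no earlier work on the question, even for identical machines.

We write $\calJ$ for the set of $n$ jobs and $[M]$ for the set of machines. A norm is \emph{symmetric} if it is invariant under permutations of coordinates, and \emph{monotone} if $0\le u\le u'$ implies $f(u)\le f(u')$. Norms are accessed through value oracles, and $L$ denotes the length of the remaining input.

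\begin{definition}(\mnms on related machines)
Job $j$ has a rational size $p_j\ge0$. Machine $i$ has a rational speed $v_i>0$ and a symmetric monotone norm $f_i$ on $\R^n$, normalized by $f_i(1,0,\dots,0)=1$. Under a schedule $\sigma:\calJ\to[M]$, the load of $i$ is $f_i\big((p_j)_{j\in\sigma^{-1}(i)}\big)/v_i$, with the vector padded by zeros. We seek a schedule whose \emph{makespan}, the largest load, is minimum.
\end{definition}

\begin{definition}(\fmnms on related machines)
In addition, we are given rationals $e_i\ge0$ with $\sum_ie_i\ge n$. A distribution over schedules is \emph{fair} if $\E[|\sigma^{-1}(i)|]\le e_i$ for all $i$. We seek a fair distribution for which the largest makespan in the support is minimum.
\end{definition}

\begin{remark*}
When all $f_i$ are equal, these are the problems of~\cite{Deng} with processing times $p(i,j)=p_j/v_i$. If $\sum_ie_i<n$, no fair distribution exists. In each problem we denote the optimum by $\opt$.
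\end{remark*}

\subsection{Our Results}

We answer both parts of the question affirmatively. Let $\eps\in(0,1/2)$.

\begin{theorem}\label{thm:main}
\mnms on related machines has a deterministic $(1+\eps)$-approximation with running time $n^{O(\eps^{-1}\log\eps^{-1})}\poly(L)$.
\end{theorem}

\begin{theorem}\label{thm:fair}
For \fmnms on related machines, a deterministic algorithm with running time $n^{O(\eps^{-1}\log\eps^{-1})}\poly(L)$ outputs a distribution over at most $M+1$ schedules, such that
\begin{enumerate}
\item $\E[|\sigma^{-1}(i)|]\le e_i$ for every machine $i$;
\item every schedule in the support has makespan at most $(1+\eps)\opt$.
\end{enumerate}
\end{theorem}

The same method handles hard limits in place of limits in expectation, as we show in Appendix~\ref{app:caps}.

\begin{theorem}\label{thm:caps}
Given integers $k_i\ge0$ with $\sum_ik_i\ge n$, \mnms on related machines subject to $|\sigma^{-1}(i)|\le k_i$ has a deterministic $(1+\eps)$-approximation with running time $(nM)^{O(\eps^{-1}\log\eps^{-1})}\poly(L)$.
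\end{theorem}

When loads are sums, related machines admit an efficient scheme, with running time $F(\eps)\poly(L)$~\cite{Jansen}, and two machines admit a fully polynomial one~\cite{HoS}. Neither statement extends to norms given by oracles.

\begin{theorem}\label{thm:query}
The following hold in the value-oracle model.
\begin{enumerate}
\item There are constants $c,\eps_0>0$ such that for each $\eps\le\eps_0$ and all sufficiently large $n$, any algorithm that finds a $(1+\eps)$-approximation for \mnms with probability at least $1/2$ makes at least $n^{c/\sqrt\eps}$ queries in the worst case. This holds for two machines with the same speed and the same norm.
\item For $n\ge1/\eps$, the algorithms of Theorems~\ref{thm:main} and~\ref{thm:fair} can be implemented with $n^{O(\eps^{-1/2}\log\eps^{-1})}$ queries to each norm.
\end{enumerate}
\end{theorem}

\begin{remark*}
The algorithms apply in particular to explicitly listed maxima of ordered norms, whereas the lower bound concerns oracles only. We do not handle hard limits and limits in expectation together, and we leave a gap between the exponents for time and for queries.
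\end{remark*}

\subsection{Outline of Techniques and Contributions}

We choose a multiset of \emph{slots} for each machine and then match the jobs to the slots. Geometric rounding of sorted vectors, as in Chakrabarty and Swamy~\cite{CS}, leaves polynomially many choices per machine. The matching exists if, for every size, there are at least as many slots as jobs of that size or larger. These counting constraints must hold exactly, because a single leftover job may be large.

To create slack, we give every slot a companion on the same machine, smaller by a factor of about $\eps$. This raises every norm by a factor at most $1+\eps$. The constraint for size $q$ gains slack equal to the count at size $q/\eps$. A single constraint may still have very little slack relative to its count. However, the \emph{product} of the ratios of count to slack telescopes, and it is polynomial in $n$.

For fairness we use the ellipsoid framework of Anegg \textit{et al.}~\cite{AAKZ}, as Deng~\cite{Deng} does. It requires a schedule whose price $\sum_i\alpha_i|\sigma^{-1}(i)|$ does not exceed the optimal price. The extra slots now cause trouble, since a job that moves into one may become more expensive. We therefore use exactly $n$ slots in total. An exchange argument shows that, as the machines are scanned in order of price, a frontier moves monotonically through the job sizes. Constraints for sizes smaller than the frontier can be checked exactly. For fixed $\eps$, only $O(\log n)$ larger sizes matter at any time, and all but $O(1)$ of them keep their slack.

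It remains to run a dynamic program over these $O(\log n)$ counts. The usual rounding for multi-objective problems (see~\cite{PY}) divides the allowed error among the $M$ stages, which would give $M^{\Theta(\log n)}$ states. We instead store exact partial solutions and index them by nearby grid points. A quadratic potential shows that only the variances of the rounding errors accumulate, and the grid is refined in those coordinates whose error grows. Unbiased rounding was used to reduce discretization errors by Chen, Song and Sahni~\cite{CSS}, and our potential is in the spirit of pessimistic estimators~\cite{Rag}. Here randomness appears only in the analysis.

The lower bound hides spikes on a Euclidean ball, a standard device in oracle lower bounds for convex bodies (see~\cite{BGK}). A Prouhet--Tarry--Escott identity supplies many balanced partitions of one job set that stay far apart after sorting.

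\subsection{Other Related Work}

Much of the literature applies a norm to the vector of machine loads, with each load still a sum. Chakrabarty and Swamy~\cite{CS} give a constant factor for symmetric monotone norms on unrelated machines. On related machines, Epstein and Levin~\cite{EL} give efficient schemes for $L_q$ norms, and Alem\'an Espinosa, Ibrahimpur and Swamy~\cite{AIS} give a scheme for maximizing reward under a norm budget. Chen, Li, Rabani and Zhang~\cite{CLRZ} relate minimizing the norm of a single vector to optimization under logarithmically many budgets, and use approximate dynamic programming to obtain an $O(\log\log n)$ factor for paths.

When loads are sums, prices can be handled on unrelated machines at a factor 2 in the makespan~\cite{ST}. For sums with hard limits on job counts, there is a 2-approximation on unrelated machines~\cite{SS} and an efficient scheme on identical machines~\cite{CJLZ}. The fairness model of~\cite{Deng} builds on the lottery model of Harris \textit{et al.}~\cite{HPST} for center problems.

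\section{Preliminaries}

We use $i,t$ for machines, $j$ for jobs and $s$ for size classes, and write $x^+=\max\{x,0\}$. Excluding trivial instances and scaling, we assume $n\ge2$ and $\max_jp_j=1$. Every makespan then lies in $[1/v_{\max},n/v_{\min}]$. We assume that $1/\eps\ge10$ is an integer and prove factors $1+O(\eps)$, which suffices after rescaling $\eps$.

We apply $f_i$ to a non-negative vector with more than $n$ entries by keeping its $n$ largest entries. This defines a symmetric monotone norm in every dimension. Write $\|u\|_i=f_i(u)/v_i$, let $\one_k$ be the vector of $k$ ones, and let $\topl(u)$ be the sum of the $\ell$ largest entries of $u$.

\begin{lemma}\label{lem:major}(Majorization; see~\cite{Bhatia} or~\cite[Lemma 4]{DLR})
If $u,u'\ge0$ and $\topl(u)\le\lambda\topl(u')$ for all $\ell$, then $f(u)\le\lambda f(u')$ for every symmetric monotone norm $f$.
\end{lemma}

Set
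\[
q_s=(1+\eps)^{-s},\qquad w=\lceil\log_{1+\eps}(1/\eps)\rceil,\qquad W=w(\lfloor\log_2n\rfloor+3).
\]
Thus $q_w\le\eps$, $w=\Theta(\eps^{-1}\log\eps^{-1})$ and $2^W=n^{O(w)}$. Fix a rational target makespan $B\ge1/v_{\max}$, and let $d$ be the least non-negative integer with $nq_d/v_{\min}\le\eps B$. Then $d=\poly(L,1/\eps)$, and by the triangle inequality,
\begin{equation}\label{eq:tiny}
\|q_d\one_n\|_i\le\eps B\qquad\forall i\in[M].
\end{equation}
The \emph{class} of job $j$ is the largest $s\in\{0,\dots,d\}$ with $q_s\ge p_j$. If this class is $s<d$, then $q_s\le(1+\eps)p_j$. For $J\subseteq\calJ$, let $N_J(s)$ be the number of jobs in $J$ of class at most $s$, and let $N=N_\calJ$.

A \emph{profile} is a non-decreasing function $c:\{0,\dots,d\}\to\mathbb{Z}_{\ge0}$, extended by $c(s)=0$ for $s<0$. It represents $c(s)-c(s-1)$ slots of size $q_s$ for each $s$, so it has $c(d)$ slots in total. We write $\|c\|_i$ for the norm of the vector of slot sizes. The \emph{shift} of $c$ is the profile $(Tc)(s)=c(s-w)$.

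\begin{lemma}\label{lem:profile}
For profiles $c,c'$ and every machine $i$,
\begin{enumerate}
\item if $c\le\lambda c'$ pointwise and $\lambda\ge1$, then $\|c\|_i\le\lambda\|c'\|_i$;
\item $\|c+c'\|_i\le\|c\|_i+\|c'\|_i$ and $\|Tc\|_i\le\eps\|c\|_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
The $\ell$ largest slots of $c$ have total size $\sum_{s<d}(q_s-q_{s+1})\min\{\ell,c(s)\}+q_d\min\{\ell,c(d)\}$, so the first item follows from Lemma~\ref{lem:major}. The slots of $c+c'$ are those of $c$ together with those of $c'$. The slots of $Tc$ are some of the slots of $c$, scaled by $q_w\le\eps$.
\end{proof}

Let $\Gamma=\{0\}\cup\{\lfloor(1+\eps)^m\rfloor:m\in\mathbb{Z}_{\ge0}\}$. For an integer $x\ge0$, let $\lceil x\rceil_\Gamma$ be the least element of $\Gamma$ that is at least $x$. Then $x\le\lceil x\rceil_\Gamma\le(1+\eps)x$.

A \emph{shape} is a profile $h$ such that $h(d)\le n$, all values lie in $\Gamma\cup\{h(d)\}$, and at most $W$ classes $s$ satisfy $0<h(s)<h(d)$. A nonzero shape is determined by $h(d)$, its first nonzero class, and a non-decreasing sequence of length $W$ over $O(\eps^{-1}\log n)$ values. Hence there are $(d+1)n^{O(w)}$ shapes, and we can list them.

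A \emph{plan} is a tuple $(h_1,\dots,h_M)$ of shapes. It is \emph{complete} if $\sum_ih_i(d)=n$ and $\sum_ih_i(s)\ge N(s)$ for all $s$. Given $\alpha\in\Q_{\ge0}^M$, the \emph{price} of a plan is $\sum_i\alpha_ih_i(d)$, and the price of a schedule is $\sum_i\alpha_i|\sigma^{-1}(i)|$. When $\alpha$ and $B$ are inputs, $L$ includes their lengths.

\begin{claim}\label{cl:match}
From a complete plan we can compute a schedule in which machine $i$ has exactly $h_i(d)$ jobs and load at most $\|h_i\|_i$.
\end{claim}
\begin{proof}
Put the $\ell$-th largest job into the $\ell$-th largest of the $n$ slots. If this job has class $s$, then $\sum_ih_i(s)\ge N(s)\ge\ell$. So its slot has size at least $q_s$, which is at least the size of the job.
\end{proof}

\section{Maximum-of-Norm Load Balancing on Related Machines}

\subsection{Robust Plans}

We first describe the plans against which the dynamic program can compete. The definition depends on the order of the machines.

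\begin{definition}\label{def:robust}
For a complete plan, let $z_t=\sum_{i\le t}h_i$, and let $\Delta(s)=z_M(s)-N(s)\ge0$ be the slack at class $s$. The plan is \emph{robust} if there are integers $d\ge a_0\ge a_1\ge\dots\ge a_M=0$, called \emph{frontiers}, such that for all $t\in\{0,\dots,M\}$ and $s\in\{0,\dots,d\}$,
\begin{align}
h_i(s)&=h_i(d)&&\text{if }i>t\text{ and }s\ge a_t,\tag{R1}\label{R1}\\
z_t(s)&=0&&\text{if }s<a_t-W,\tag{R2}\label{R2}\\
\Delta(s)&\ge z_t(s-w)/2&&\text{if }s<a_t-3w.\tag{R3}\label{R3}
\end{align}
\end{definition}

The next lemma is the algorithmic core, and its proof is in Appendix~\ref{app:core}.

\begin{lemma}\label{lem:core}
Given $\alpha\in\Q_{\ge0}^M$ and sets of shapes $\Sigma_1,\dots,\Sigma_M$, a deterministic algorithm with running time $n^{O(w)}\poly(L)$ either fails or returns a complete plan in $\Sigma_1\times\dots\times\Sigma_M$. If this product contains a robust plan, the algorithm returns a complete plan of no greater price.
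\end{lemma}

We build robust plans in two steps. Call a profile $c$ \emph{doubling} if $c\ge2Tc$.

\begin{lemma}\label{lem:double}
Let $J$ be a set of at most $k$ jobs whose load on machine $i$ is at most $B$, and let $b\in\{0,\dots,d\}$ satisfy $\|q_b\one_k\|_i\le\eps B$. There is a doubling profile $c\ge N_J$ with $c(b)\ge k$ and $\|c\|_i\le(1+5\eps)B$.
\end{lemma}
\begin{proof}
Let $c^0(s)=N_J(s)$ for $s<b$ and $c^0(s)=k$ for $s\ge b$. Its slots are the rounded sizes of the jobs of $J$ with class below $b$, and at most $k$ slots of size $q_b$. Hence $\|c^0\|_i\le(1+2\eps)B$. Let $c=\sum_{m\ge0}2^mT^mc^0$, which has finitely many nonzero terms. Then $c=c^0+2Tc$, so $c$ is doubling and $c\ge c^0\ge N_J$. By Lemma~\ref{lem:profile}, $\|c\|_i\le\frac{1+2\eps}{1-2\eps}B\le(1+5\eps)B$.
\end{proof}

In the second step we add the companion slots and keep only the $n_i$ largest slots of machine $i$.

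\begin{lemma}\label{lem:robust}
Let $c_1,\dots,c_M$ be doubling profiles with $\|c_i\|_i\le(1+5\eps)B$, let $n_1,\dots,n_M\ge0$ be integers with sum $n$, and let $d\ge a_0\ge\dots\ge a_M=0$ be integers. Suppose that for all $t$ and $s$,
\begin{align}
\textstyle\sum_i\min\{n_i,c_i(s)\}&\ge N(s),\tag{C1}\label{C1}\\
c_i(s)&\ge n_i\qquad\text{if }i>t\text{ and }s\ge a_t,\tag{C2}\label{C2}\\
c_i(s)&\le n_i\qquad\text{if }i\le t\text{ and }s<a_t-2w.\tag{C3}\label{C3}
\end{align}
Then there is a robust plan with $h_i(d)=n_i$ and $\|h_i\|_i\le(1+9\eps)B$ for all $i$.
\end{lemma}
\begin{proof}
Define
\[
h_i(s)=\min\big\{n_i,\ \lceil c_i(s)+c_i(s-w)\rceil_\Gamma\big\}.
\]
Since $Tc_i\le c_i/2$, we have
\begin{equation}\label{eq:sandwich}
\min\{n_i,c_i\}\le h_i\le(1+\eps)(c_i+Tc_i)\le2c_i.
\end{equation}
Lemma~\ref{lem:profile} gives $\|h_i\|_i\le(1+\eps)^2(1+5\eps)B\le(1+9\eps)B$. Condition~\eqref{C2} gives $h_i(d)=n_i$ (take $t=0$) and~\eqref{R1}. If $h_i(s)>0$, then $c_i(s)\ge1$. By doubling, every class $s'\ge s+W$ then has $c_i(s')>n$ and $h_i(s')=n_i$. So $h_i$ is a shape, and the plan is complete by~\eqref{C1} and~\eqref{eq:sandwich}.

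Let $i\le t$ and $s<a_t-W$, and put $m=\lfloor\log_2n\rfloor+1$. Then $s+mw<a_t-2w$, so~\eqref{C3} gives $2^mc_i(s)\le c_i(s+mw)\le n$. Hence $c_i(s)=0$ and $h_i(s)=0$, which proves~\eqref{R2}.

Finally, let $i\le t$ and $s<a_t-3w$. By doubling and~\eqref{C3},
\[
c_i(s)+c_i(s-w)\le2c_i(s)\le c_i(s+w)\le n_i.
\]
Thus $h_i(s)\ge\min\{n_i,c_i(s)\}+c_i(s-w)$. Summing over $i\le t$, using~\eqref{eq:sandwich} for $i>t$, and applying~\eqref{C1}, we obtain $\Delta(s)\ge\sum_{i\le t}c_i(s-w)\ge z_t(s-w)/2$. This is~\eqref{R3}.
\end{proof}

\subsection{Max-Norm Makespan with Prices}

We now show that the frontiers exist when the machines are sorted by price.

\begin{lemma}\label{lem:price}
Given $\alpha\in\Q_{\ge0}^M$ and $B$, a deterministic algorithm with running time $n^{O(w)}\poly(L)$ either fails or returns a schedule of makespan at most $(1+9\eps)B$. If some schedule $\sigma^\star$ has makespan at most $B$, the algorithm returns a schedule whose price is at most that of $\sigma^\star$.
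\end{lemma}
\begin{proof}
Renumber the machines so that $\alpha_1\le\dots\le\alpha_M$. Let $\Sigma_i$ be the set of shapes $h$ with $\|h\|_i\le(1+9\eps)B$. Run the algorithm of Lemma~\ref{lem:core} and convert its output by Claim~\ref{cl:match}. It suffices to show that $\Sigma_1\times\dots\times\Sigma_M$ contains a robust plan whose price is at most that of $\sigma^\star$.

Apply Lemma~\ref{lem:double} to the jobs that $\sigma^\star$ puts on machine $i$, with $k=n$ and $b=d$, as~\eqref{eq:tiny} allows. This gives doubling profiles $c_i$ with $c_i(d)\ge n$. Call a non-negative integer vector $(n_i)$ \emph{valid} if it sums to $n$, satisfies~\eqref{C1}, and $\sum_i\alpha_in_i$ is at most the price of $\sigma^\star$. The job counts of $\sigma^\star$ are valid. Choose a valid vector that minimizes $\sum_ii\cdot n_i$.

Let $a_t$ be the least $s\in\{0,\dots,d\}$ such that $c_i(s)\ge n_i$ for all $i>t$. These numbers are non-increasing, $a_M=0$, and~\eqref{C2} holds. We claim that $c_i(s)\le n_i$ whenever $i\le t$ and $s<a_t$, which implies~\eqref{C3}.

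Suppose instead that $c_i(s)\ge n_i+1$. Since $s<a_t$, some $i'>t$ has $c_{i'}(s)\le n_{i'}-1$. Increase $n_i$ by one and decrease $n_{i'}$ by one. In~\eqref{C1} at a class $s'\le s$, the term of $i'$ is unchanged and the term of $i$ does not decrease. At a class $s'>s$, the term of $i$ increases by one and the term of $i'$ decreases by at most one. As $\alpha_i\le\alpha_{i'}$, the new vector is valid. Since $i<i'$, this contradicts minimality. Lemma~\ref{lem:robust} now gives the required plan.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:price} with $\alpha=0$ and $B=(1+\eps)^m/v_{\max}$ for $m=0,1,\dots$, until a schedule is returned. This happens no later than the first $B\ge\opt$, so there are $\poly(L,1/\eps)$ trials. The makespan is at most $(1+9\eps)(1+\eps)\opt$.
\end{proof}

\subsection{Fair Max-Norm Makespan}

Lemma~\ref{lem:price} loses nothing in the price, so the ellipsoid argument of~\cite{AAKZ,Deng} loses nothing in the fairness constraints. Let $\nu(\sigma)=(|\sigma^{-1}(i)|)_{i\in[M]}$.

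\begin{proof}[Proof of Theorem~\ref{thm:fair}]
We try the same values of $B$ in increasing order. For each, run the ellipsoid method on
\[
\big\{\alpha\in\R^M_{\ge0}:\ \langle\alpha,\nu(\sigma)-e\rangle\ge1\text{ for all }\sigma\text{ of makespan at most }(1+9\eps)B\big\}.
\]
A query point with a negative coordinate is cut off by a non-negativity constraint. For a query point $\alpha\ge0$, call Lemma~\ref{lem:price}. If it returns a schedule $\sigma$ with $\langle\alpha,\nu(\sigma)-e\rangle\le0$, cut with the constraint of $\sigma$. Otherwise abandon this value of $B$.

A value $B\ge\opt$ is never abandoned. Indeed, an optimal fair distribution has expected price at most $\langle\alpha,e\rangle$. Its support therefore contains a schedule of makespan at most $B$ and price at most $\langle\alpha,e\rangle$, and the returned schedule is no more expensive.

Consider the first $B$ that is not abandoned, so that $B\le(1+\eps)\opt$. All constraints have polynomial encoding length, and every query point is cut off. After polynomially many steps, the ellipsoid method has therefore produced a set $\calH$ of schedules whose constraints have no common solution $\alpha\ge0$ (see~\cite[Chapter 6]{GLS}). It follows that the convex hull of $\{\nu(\sigma):\sigma\in\calH\}$ meets $e-\R_{\ge0}^M$, since a strictly separating hyperplane would give such a solution after scaling. Hence the system
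\[
\lambda\ge0,\qquad\sum_{\sigma\in\calH}\lambda_\sigma=1,\qquad\sum_{\sigma\in\calH}\lambda_\sigma\nu(\sigma)\le e
\]
is feasible. A basic solution is a fair distribution over at most $M+1$ schedules, each of makespan at most $(1+9\eps)(1+\eps)\opt$.
\end{proof}

\section{Query Complexity}

In this section we prove the lower bound of Theorem~\ref{thm:query}. The upper bound is proved in Appendix~\ref{app:query}.

Let $\eta=2\eps$ and $k=\lfloor1/(56\sqrt\eta)\rfloor$, where $\eps$ is small enough that $k\ge1$. Let $H=\lfloor\log_4(n/2k)\rfloor$. For each $m\in\{0,\dots,H-1\}$ and $r\in\{k,\dots,2k-1\}$, create a \emph{gadget} with two halves. Each half has $4^m$ jobs of each of three sizes:
\[
\text{half 0: }\ 2^{-m}\{7r,\ 7r+4,\ 7r+5\},\qquad\text{half 1: }\ 2^{-m}\{7r+1,\ 7r+2,\ 7r+6\}.
\]
This uses $2k(4^H-1)\le n$ jobs, and the remaining jobs have size zero. For $x\in\{0,1\}^{kH}$, select from each gadget the half indicated by $x$. Let $p^x\in\R^n$ list the selected sizes in non-increasing order, padded with zeros, and let $\bar x$ be the complement of $x$.

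\begin{claim}\label{cl:code}
All vectors $p^x$ have the same Euclidean norm $R$, and $R^2\le588k^3H$. Moreover, $\|p^x-p^{x'}\|_2^2$ equals six times the Hamming distance between $x$ and $x'$.
\end{claim}
\begin{proof}
The triples $\{0,4,5\}$ and $\{1,2,6\}$ have equal sums and equal sums of squares. So the two halves of a gadget have the same sum of squared sizes, which is at most $3(14k)^2$. The sizes of distinct gadgets lie in disjoint intervals, so each gadget occupies the same positions in every $p^x$. A gadget on which $x$ and $x'$ differ contributes $(6-5)^2+(2-4)^2+(1-0)^2=6$ to the squared distance.
\end{proof}

Let $K_x$ be the convex hull of the Euclidean unit ball and all signed permutations of $(1+\eta)p^x/R$ and $(1+\eta)p^{\bar x}/R$. The norm $f_x$ with unit ball $K_x$ is invariant under signed permutations, so it is symmetric and monotone. For $u\ne0$, let $\hat u$ list the absolute values of $u/\|u\|_2$ in non-increasing order. We say that $u$ \emph{detects} $x$ if $\langle\hat u,p^x/R\rangle>1/(1+\eta)$.

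\begin{claim}\label{cl:detect}
If $u$ detects neither $x$ nor $\bar x$, then $f_x(u)=\|u\|_2$. A fixed $u$ detects a uniformly random $x$ with probability at most $\exp(-kH/8)$.
\end{claim}
\begin{proof}
In the first case, the rearrangement inequality shows that the linear function $\langle u/\|u\|_2,\cdot\rangle$ is at most 1 on $K_x$. Hence $f_x(u)\ge\|u\|_2$. The reverse inequality holds because $K_x$ contains the Euclidean ball.

If $u$ detects $x$, then $\|\hat u-p^x/R\|_2^2<2\eta$. If it also detects $x'$, then $\|p^x-p^{x'}\|_2^2<8\eta R^2$. By Claim~\ref{cl:code}, the Hamming distance between $x$ and $x'$ is less than $784\eta k^3H\le kH/4$. So the detected strings lie in one Hamming ball of radius $kH/4$, and Hoeffding's inequality gives the bound.
\end{proof}

For large $n$, every entry of $p^x/R$ is below $1/2$. Hence $(1,0,\dots,0)$ detects nothing, and every $f_x$ is normalized.

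\begin{proof}[Proof of Theorem~\ref{thm:query}, Item 1]
Give both machines unit speed and the norm $f_x$, for a uniformly random $x$. Splitting the jobs into $p^x$ and $p^{\bar x}$ shows that $\opt\le R/(1+\eta)$, so $(1+\eps)\opt<R$.

Consider an algorithm that makes at most $Q$ queries. Fix its random bits and run it with the Euclidean norm. This determines at most $Q$ query vectors and the two job vectors of its output. By Claim~\ref{cl:detect}, with probability at least $1-2(Q+2)\exp(-kH/8)$ over $x$, the norm $f_x$ agrees with the Euclidean norm on all of them. In that event the algorithm returns the same schedule under $f_x$. The squared job sizes sum to $2R^2$, so this schedule has makespan at least $R$.

Success with probability $1/2$ therefore requires $Q+2\ge\frac14\exp(kH/8)$. For fixed $\eps$ and large $n$, we have $kH=\Omega(\eps^{-1/2}\log n)$ with an absolute constant.
\end{proof}

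\newpage
\appendix

\section{Maximum-of-Norm Load Balancing on Related Machines}

\subsection{Proof of Lemma~\ref{lem:core}}\label{app:core}

For an integer \emph{level} $g\ge0$, define
\[
\theta_g=2^{-g-3},\qquad\tau_g=\tfrac12-4\theta_g,\qquad\psi_g(x)=\left(\frac{(x-\tau_g)^+}{\theta_g}\right)^2.
\]
Then $\tau_0=0$ and $\tau_{g+1}=\tau_g+2\theta_g$. The \emph{penalty} $\psi_g$ is non-decreasing, and $\psi_g(x)\le1$ implies $x\le\tau_g+\theta_g<1/2$. Its derivative is $2/\theta_g^2$-Lipschitz, so every bounded random variable $\zeta$ of mean zero satisfies
\begin{equation}\label{eq:smooth}
\E[\psi_g(x+\zeta)]\le\psi_g(x)+\E[\zeta^2]/\theta_g^2.
\end{equation}

We first treat one coordinate. Below, $X$ stands for the value of a stored solution, $Z$ for a target that the algorithm does not know, and $y$ for a grid point that links the two. Let $\beta\ge1$ be a power of two. A pair $(g,y)$ is a \emph{$\beta$-marker} if $y\in[0,\beta]$ is a multiple of $\theta_g^2/\beta^2$. It remains a marker when $g$ or $\beta$ increases. The marker \emph{certifies} $(X,Z)$ if $\psi_g(y-X)\le1$ and $\psi_g(Z-y)\le1$, in which case $X>Z-1$. Its \emph{potential} is
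\[
\Phi=g+\psi_g(y-X)+\psi_g(Z-y).
\]

\begin{claim}\label{cl:step}
Suppose a $\beta$-marker certifies $(X,Z)$ with potential $\Phi$. Let $r\ge0$, $Z+r\le\beta$ and $X'\ge X+r$. Then some $\beta$-marker certifies $(X',Z+r)$ with potential at most $\Phi+2r/\beta^2$.
\end{claim}
\begin{proof}
Let $(g,y)$ be the given marker and $\gamma=\theta_g^2/\beta^2\le\theta_g$. Round $r$ randomly to one of the adjacent multiples of $\gamma$, obtaining $r+\zeta\ge0$ with $\E[\zeta]=0$. If $\varphi$ is the fractional part of $r/\gamma$, then $\E[\zeta^2]=\varphi(1-\varphi)\gamma^2\le r\gamma$. By~\eqref{eq:smooth}, some outcome satisfies
\[
\psi_g(y-X+\zeta)+\psi_g(Z-y-\zeta)\le\psi_g(y-X)+\psi_g(Z-y)+2r/\beta^2.
\]
Fix this outcome and put $y'=\min\{y+r+\zeta,\beta\}$. Then $y'-X'\le y-X+\zeta$. Also, $Z+r-y'$ either equals $Z-y-\zeta$ or is non-positive. So $(g,y')$ is a $\beta$-marker that meets the potential bound.

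If both its penalties are at most 1, we are done. Otherwise use $(g+1,y')$. Both differences are at most $\tau_g+\theta_g+\gamma\le\tau_{g+1}$, so both penalties become zero. The level rises by 1 while the sum of penalties drops by more than 1.
\end{proof}

We now describe the algorithm. Put $\Lambda=16^W(n+1)^{4w}=n^{O(w)}$. A \emph{key} consists of integers $a\in\{0,\dots,d\}$ and $\rho\in\{0,\dots,n\}$, a set $A$ of classes in $[a-W,a)$, and numbers $\mu_s,\beta_s,g_s,y_s$ for $s\in A$, such that
\begin{itemize}
\item[(K1)] $\mu_s$ and $\beta_s\ge1$ are integer powers of two, and $\mu_s\beta_s\in[1,2n]$ is non-decreasing in $s\in A$;
\item[(K2)] $\prod_{s\in A}\beta_s\le\Lambda$;
\item[(K3)] each $(g_s,y_s)$ is a $\beta_s$-marker, and $\sum_{s\in A}g_s\le4W+2$.
\end{itemize}
Here $\mu_s$ is the unit in which class $s$ is measured, and $\beta_s$ is its range in that unit.

A \emph{partial plan} assigns shapes to machines $1,\dots,t$, and its price is defined as for plans. Let $x$ be the sum of its shapes. The partial plan \emph{matches} the key if
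\begin{equation}\label{eq:match}
x(d)=\rho,\qquad x(s)+n-\rho\ge N(s)\quad\forall s\ge a,\qquad\psi_{g_s}\big(y_s-x(s)/\mu_s\big)\le1\quad\forall s\in A.
\end{equation}
Partition $\{0,\dots,d\}$ into \emph{blocks} of $W$ consecutive classes, the last possibly shorter. The set $A$ meets at most two blocks. The \emph{signature} of a matching partial plan records, for each such block $I$, the integer
\[
\Big\lfloor M\sum_{s\in A\cap I}\psi_{g_s}\big(y_s-x(s)/\mu_s\big)\Big\rfloor\in\{0,\dots,MW\}.
\]

\begin{algorithm}[ht]
\caption{\algp}
$\calL_0\leftarrow\{\text{the empty partial plan}\}$\;
\For{$t=1,\dots,M$}{
form the candidates by appending each shape of $\Sigma_t$ to each member of $\calL_{t-1}$\;
$\calL_t\leftarrow\emptyset$\;
\ForEach{key and signature}{
if some candidate matches the key with this signature, add a cheapest such candidate to $\calL_t$\;
}
}
return a cheapest complete plan in $\calL_M$, or fail if there is none\;
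\end{algorithm}

\begin{claim}\label{cl:time}
\algp runs in time $n^{O(w)}\poly(L)$.
\end{claim}
\begin{proof}
There are at most $(d+1)(n+1)2^W$ choices of $(a,\rho,A)$. The sequence $(\mu_s\beta_s)$ is non-decreasing, has length at most $W$, and takes $O(\log n)$ possible values, so it has $2^{O(W)}$ choices. The exponents $\log_2\beta_s$ are non-negative integers with sum at most $\log_2\Lambda$, which gives at most $2^W\Lambda$ choices. Likewise the levels have at most $2^{5W+2}$ choices. Given all this, the number of choices of $(y_s)$ is
\[
\prod_{s\in A}\big(1+64\cdot4^{g_s}\beta_s^3\big)\le65^W4^{4W+2}\Lambda^3.
\]
So there are $(d+1)n^{O(w)}$ keys, and they can be enumerated. Each key has at most $(MW+1)^2$ signatures. This bounds $|\calL_t|$, and each test of a candidate against a key takes time $\poly(L,w)$.
\end{proof}

For the analysis, fix a robust plan $(h_i)\in\Sigma_1\times\dots\times\Sigma_M$, with $z_t,\Delta,a_t$ as in Definition~\ref{def:robust}. Let $\rho_t=z_t(d)$, and let $\mu_s$ be the largest integer power of two that is at most $(1+\Delta(s))/2$. Define the targets and the active classes by
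\[
Z_t(s)=\big(z_t(s)/\mu_s-1\big)^+,\qquad A_t=\{s<a_t:Z_t(s)>0\}.
\]
Note that $Z_t(s)$ is non-decreasing in $t$. For $s\in A_t$, let $\beta_{t,s}$ be the least power of two that is at least $z_t(s)/\mu_s=1+Z_t(s)$.

\begin{claim}\label{cl:key}
For every $t$, we have $A_t\subseteq[a_t-W,a_t)$, and $(\mu_s,\beta_{t,s})_{s\in A_t}$ satisfies (K1) and (K2).
\end{claim}
\begin{proof}
The inclusion follows from~\eqref{R2}. The product $\mu_s\beta_{t,s}$ is the least power of two that is at least $z_t(s)\in[1,n]$, and $z_t$ is non-decreasing. This gives (K1).

Since $\mu_s>(1+\Delta(s))/4$, we have $\beta_{t,s}\le8z_t(s)/(1+\Delta(s))$. In particular $\beta_{t,s}\le8n$, which we use for the at most $3w$ active classes $s\ge a_t-3w$. For the other active classes,~\eqref{R3} gives
\[
\beta_{t,s}\le16\cdot\frac{1+z_t(s)}{1+z_t(s-w)}.
\]
Each of these fractions is at least 1, and their product over all $s\in\{0,\dots,d\}$ telescopes to at most $(n+1)^w$. Hence $\prod_{s\in A_t}\beta_{t,s}\le16^Wn^{3w}(n+1)^w\le\Lambda$.
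\end{proof}

\begin{claim}\label{cl:inv}
For every $t\in\{0,\dots,M\}$, there are a partial plan in $\calL_t$, with sum $x$, and $\beta_{t,s}$-markers for $s\in A_t$, such that
\begin{enumerate}
\item the partial plan has price at most $\sum_{i\le t}\alpha_ih_i(d)$, and $x(d)=\rho_t$;
\item $x(s)\ge z_t(s)-\Delta(s)$ for all $s$;
\item the marker of each $s\in A_t$ certifies $(x(s)/\mu_s,Z_t(s))$;
\item for every block $I$, the potentials $\Phi_s$ of the markers satisfy
\[
\sum_{s\in A_t\cap I}\Phi_s\le\frac tM+2\sum_{s\in I}\left(1-\frac1{1+Z_t(s)}\right).
\]
\end{enumerate}
\end{claim}
\begin{proof}
For $s\ge a_t$, condition~\eqref{R1} gives $z_M(s)=z_t(s)+n-\rho_t$. Therefore, for any $x$,
\begin{equation}\label{eq:closed}
x(s)\ge z_t(s)-\Delta(s)\iff x(s)+n-\rho_t\ge N(s)\qquad(s\ge a_t).
\end{equation}

We use induction on $t$. For $t=0$, the empty partial plan works because $A_0=\emptyset$. For $t\ge1$, take the partial plan and markers for $t-1$, with sum $x$. Append $h_t$ to obtain a candidate with sum $x'=x+h_t$. This candidate satisfies items 1 and 2 for $t$.

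\emph{Updating the markers.} If $s\in A_t\setminus A_{t-1}$, then $s<a_t\le a_{t-1}$, so $Z_{t-1}(s)=0$. Give such a class the marker $(0,0)$, which certifies $(x(s)/\mu_s,0)$ with potential zero. Every other $s\in A_t$ already has a $\beta_{t-1,s}$-marker, and this is also a $\beta_{t,s}$-marker. For each $s\in A_t$, apply Claim~\ref{cl:step} with $\beta=\beta_{t,s}$ and $r=Z_t(s)-Z_{t-1}(s)\le h_t(s)/\mu_s$. We obtain a marker $(g_s,y_s)$ that certifies $(x'(s)/\mu_s,Z_t(s))$. Since $\beta_{t,s}\ge1+Z_t(s)\ge1+Z_{t-1}(s)$, the potential rises by at most
\[
\frac{2r}{\beta_{t,s}^2}\le\frac2{1+Z_{t-1}(s)}-\frac2{1+Z_t(s)}.
\]
Classes of $A_{t-1}\setminus A_t$ are dropped, which only removes non-negative terms. So the candidate satisfies item 3, and it satisfies item 4 with $(t-1)/M$ in place of $t/M$.

\emph{Pruning.} The right side of item 4 is at most $2W+1$, and $A_t$ meets at most two blocks. Hence $\sum_{s\in A_t}g_s\le4W+2$. Together with Claim~\ref{cl:key}, this shows that $a_t,\rho_t,A_t$ and $(\mu_s,\beta_{t,s},g_s,y_s)_{s\in A_t}$ form a key. The candidate matches this key, by items 1--3 and~\eqref{eq:closed}.

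Thus $\calL_t$ contains a partial plan of no greater price that matches the same key with the same signature. Let $x''$ be its sum. Keeping the same markers, items 1 and 3 hold for it by~\eqref{eq:match}. The terms $g_s$ and $\psi_{g_s}(Z_t(s)-y_s)$ of the potentials do not depend on the partial plan. Equality of signatures means that, in each block, the sum of the remaining terms has risen by less than $1/M$. This gives item 4.

It remains to check item 2 for $x''$. For $s\ge a_t$, it follows from~\eqref{eq:match} and~\eqref{eq:closed}. For $s\in A_t$, item 3 gives $x''(s)/\mu_s>Z_t(s)-1$, that is, $z_t(s)-x''(s)<2\mu_s$. The same inequality holds for $s<a_t$ outside $A_t$, because then $z_t(s)\le\mu_s$. Since $2\mu_s\le1+\Delta(s)$ and $z_t(s),x''(s),\Delta(s)$ are integers, we get $z_t(s)-x''(s)\le\Delta(s)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
\algp returns only complete plans from $\Sigma_1\times\dots\times\Sigma_M$, and its running time is given by Claim~\ref{cl:time}. Given a robust plan, apply Claim~\ref{cl:inv} with $t=M$. It yields a plan in $\calL_M$ of no greater price whose sum satisfies $x(d)=n$ and $x\ge z_M-\Delta=N$. This plan is complete.
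\end{proof}

\subsection{Max-Norm Makespan with Hard Limits}\label{app:caps}

With hard limits, the frontiers can be read off from the norms, and no exchange argument is needed.

\begin{proof}[Proof of Theorem~\ref{thm:caps}]
We may assume $k_i\le n$. Add $\sum_ik_i-n$ jobs of size zero and require exactly $k_i$ jobs on machine $i$. This preserves the optimum and leaves at most $nM$ jobs. From now on, $n$ denotes the new number of jobs.

Fix $B$. Let $b_i$ be the least $s\in\{0,\dots,d\}$ with $\|q_s\one_{k_i}\|_i\le\eps B$, which exists by~\eqref{eq:tiny}. Renumber the machines so that $b_1\ge\dots\ge b_M$. Let $\Sigma_i$ be the set of shapes $h$ with $h(d)=k_i$ and $\|h\|_i\le(1+9\eps)B$, and run \algp with $\alpha=0$. By Claim~\ref{cl:match}, any output gives a schedule that obeys the limits and has makespan at most $(1+9\eps)B$.

Suppose $B\ge\opt$. Apply Lemma~\ref{lem:double} to each machine of an optimal schedule, with $k=k_i$ and $b=b_i$, to obtain profiles $c_i$. Put $n_i=k_i$, $a_t=b_{t+1}$ for $t<M$, and $a_M=0$. Then~\eqref{C1} holds, and so does~\eqref{C2}, because $b_i\le a_t$ for $i>t$. For~\eqref{C3}, suppose that $i\le t$, $s<a_t-2w$ and $c_i(s)>k_i$. Then $\|q_s\one_{k_i}\|_i\le\|c_i\|_i\le2B$, so
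\[
\|q_{s+2w}\one_{k_i}\|_i\le2\eps^2B\le\eps B.
\]
This gives $b_i\le s+2w<a_t\le b_i$, a contradiction. By Lemmas~\ref{lem:robust} and~\ref{lem:core}, the algorithm succeeds. We search over $B$ as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Query Complexity}

\subsection{An Upper Bound on the Number of Queries}\label{app:query}

\begin{lemma}\label{lem:net}
Let $n=\Omega(1/\eps)$. There is a set $V\subseteq\R^n_{\ge0}$ of $n^{O(\eps^{-1/2}\log\eps^{-1})}$ vectors with the following property. Given $u\in\R_{\ge0}^n$ with largest entry 1, we can compute in polynomial time a vector $u'\in V$ such that $f(u')=(1\pm O(\eps))f(u)$ for every symmetric monotone norm $f$.
\end{lemma}
\begin{proof}
Sort $u$ in non-increasing order and raise each entry to at least $\eps/n$. Round each entry up to the nearest $q_s$. Then, for each $s$, replace the number $c$ of entries that are at least $q_s$ by $\min\{n,\lceil c\rceil_\Gamma\}$. Each of the three steps changes $f$ by a factor at most $1+\eps$, the last by the argument of Lemma~\ref{lem:profile}. The vector now consists of runs of equal entries. The values of the runs, and their last positions, come from fixed sets of size $U=\Theta(\eps^{-1}\log n)$.

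Let $\delta=1/\lceil\eps^{-1/2}\rceil$. Group the runs by the pair
\[
\big(\lfloor\log_{1+\delta}(\text{last position})\rfloor,\ \lfloor\log_{1+\delta}(\text{value})\rfloor\big).
\]
Both components are monotone along the vector, so there are $O(\delta^{-1}\log n)$ groups, each made of consecutive runs. In each group, keep the first run and replace all other entries by their average. The vector stays sorted.

Suppose the first run of a group ends at position $\ell$ and the smallest value in the group is $m$. At most $\delta\ell$ entries are averaged, and each moves by at most $\delta m$. Only prefix sums that end among these entries change. They are at least $\ell m$, and they change by at most $\delta^2\ell m\le\eps\ell m$. By Lemma~\ref{lem:major}, $f$ changes by a factor $1\pm O(\eps)$.

Finally, round the averages up to the nearest $q_s$, and call the result $u'$. It has at most $r=\Theta(\eps^{-1/2}\log n)$ runs, where we may take $r\le U$. It is determined by the set of their values and the set of their last positions. So the number of possible results is at most $(3U/r)^{2r}=n^{O(\eps^{-1/2}\log\eps^{-1})}$.
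\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:query}, Item 2]
The algorithms of Theorems~\ref{thm:main} and~\ref{thm:fair} use the norms only to form the sets $\Sigma_i$ in Lemma~\ref{lem:price}. Query each norm on the vectors $u'$ given by Lemma~\ref{lem:net}, storing the answers. By homogeneity, at most $|V|$ queries per norm estimate $\|h\|_i$ within a factor $1\pm O(\eps)$ for all shapes $h$. We can thus choose sets $\Sigma_i$ that contain every shape of norm at most $(1+9\eps)B$ and only shapes of norm at most $(1+O(\eps))B$. The proofs are unchanged apart from the constant in $O(\eps)$.
\end{proof}

\end{document}
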